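# A Martingale-Free Proof of Convergence for Cross-Domain Lifelong Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-domain lifelong learner fits a shared repository and a set of domain projections to a stream of tasks, without re-encoding old tasks. Bou Ammar, Eaton, Luna, and Ruvolo [2015] guarantee that such a learner stabilizes, that its surrogate, empirical, and expected losses almost surely share a limit, and that it approaches stationarity. The established route to these guarantees combines empirical process theory, quasi-martingale convergence, and a lemma on slowly varying sequences.

In this paper, we prove the guarantees without those tools. Probability enters once, through Hoeffding's inequality on a finite net. The rest is deterministic and rests on one inequality that compares the two ends of a window of rounds. The same argument handles one domain and many interleaved domains.

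## 1 Introduction

Lifelong learning agents meet tasks one after another and cannot afford to re-solve the old ones. In the cross-domain method of Bou Ammar *et al.* [2015], each task is encoded in the basis available when it arrives. The basis then moves and the code goes stale, so the agent optimizes only a *surrogate* of its true loss. The main theoretical result of that paper, its Propositions 1–5, says that the discrepancy vanishes in the limit.

The standard analysis follows the surrogate one round at a time. A single round is noisy, so this requires conditional expectations and a martingale theorem. It then yields only that a weighted sum of the discrepancies is finite, and a further argument must show that they tend to zero.

We instead compare round $n$ directly with round $(1+\tau)n$. The new tasks have total weight $O(\tau)$ and their codes are only $O(\tau)$ out of date, so they add $O(\tau^2)$ to the discrepancy. Meanwhile, the old discrepancy is diluted by a fraction of about $\tau$. This observation has three consequences: (1) shrinking windows show that the surrogate value converges, (2) windows of fixed relative length show that the discrepancy vanishes, and (3) several domains need no separate treatment.

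## 2 Background on Cross-Domain Lifelong RL

Tasks belong to groups $g=1,\dots,G$. The policy parameters of a task in group $g$ are modeled as $\Psi^{(g)}Ls$, where $L$ is the shared repository, $\Psi^{(g)}$ is the group's projection, and $s\in\mathbb R^k$ is a sparse code. A policy gradient method summarizes the task by a parameter vector $\alpha$ and a symmetric positive semidefinite matrix $\Gamma$. The guarantees depend on the task only through $z=(g,\alpha,\Gamma)$.

Let $w\in\mathbb R^p$ collect the entries of the matrices being trained, any others being held fixed. With $\|v\|_\Gamma^2=v^{\mathsf T}\Gamma v$, the per-task losses are

$$
l(w,s,z)=\big\|\alpha-\Psi^{(g)}Ls\big\|_\Gamma^2+\mu_1\|s\|_1,
\qquad
\ell(w,z)=\min_s l(w,s,z). \tag{1}
$$

A *code* for $z$ at $w$ is a minimizer in (1). The regularizer is

$$
R(w)=\mu_2\sum_g\pi_g\|\Psi^{(g)}\|_{\mathsf F}^2+\mu_3\|L\|_{\mathsf F}^2 ,
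$$

where $\mu_1,\mu_2,\mu_3>0$ and the $\pi_g\in(0,1]$ are fixed group weights. Taking $\pi_g=1$ gives Equation 5 of Bou Ammar *et al.* Taking the $\pi_g$ to be probabilities gives the expectation over groups in their Equation 9.

## 3 Related Work on Online Surrogate Minimization

The closest work is the analysis of online dictionary learning by Mairal *et al.* [2010] and its generalization by Mairal [2013]. These proofs have four stages:

1. Empirical process theory bounds the expected uniform error of the empirical loss.
2. The quasi-martingale theorem of Fisk [1965] gives convergence of the surrogate value and summability of the weighted discrepancies.
3. A lemma on slowly varying sequences turns summability into convergence to zero.
4. A limiting surrogate is extracted to obtain stationarity.

Ruvolo & Eaton [2013] brought this approach to lifelong learning, and Bou Ammar *et al.* [2015] and Mendez *et al.* [2020] follow it, also using a Lipschitz gradient for the expected loss. Razaviyayn *et al.* [2013] carry out the fourth stage with the Arzelà–Ascoli theorem.

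We keep two ideas from this line of work: strong convexity forces small steps, and a smooth upper bound that touches the loss determines its gradient. In contrast to it, we need no filtration, no limiting surrogate, and no Lipschitz gradient for the Lasso value.

A second approach applies general stochastic approximation theorems to the parameters of the surrogate [Cappé & Moulines, 2009; Tran *et al.*, 2026]. Surrogates with several factors are treated by Lyu *et al.* [2020] and Lyu [2022], who enforce small steps by a shrinking search radius. Their longer analyses also cover constraints and Markovian data, and the latter gives rates. We do not pursue these extensions.

Time windows are a classical device for stochastic gradient methods [Bertsekas & Tsitsiklis, 2000; Kushner & Yin, 2003]; see Qiu *et al.* [2024] for a recent use. Nets and polynomially spaced subsequences are familiar from laws of large numbers, and our differentiability argument is that of Danskin [1967]. Our contribution is the window inequality for stale codes (Lemma 3) and its use in place of the second and third stages above.

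## 4 Problem Definition

In each round $n=1,2,\dots$, every group receives at most one new task. Let $\mathcal G_n^{(g)}$ be the set of tasks that group $g$ has received through round $n$, and write $n_g=|\mathcal G_n^{(g)}|$. We write $m_g$ and $i_g$ for the counts at rounds $m$ and $i$.

A task $t$ arriving in round $n$ is given a code $s_t$ at $w_{n-1}$, which it keeps. The learner then moves to $w_n$. Put $q_t(w)=l(w,s_t,z_t)$ and $\ell_t(w)=\ell(w,z_t)$. By construction,

$$
q_t\ge \ell_t\ \text{ everywhere},\qquad q_t(w_{n-1})=\ell_t(w_{n-1}). \tag{2}
$$

The surrogate, empirical, and expected losses are

$$
\hat F_n=R+\sum_g\frac{\pi_g}{n_g}\sum_{t\in\mathcal G_n^{(g)}}q_t,\qquad
F_n=R+\sum_g\frac{\pi_g}{n_g}\sum_{t\in\mathcal G_n^{(g)}}\ell_t,\qquad
F=R+\sum_g\pi_g\,\mathbb E_g\,\ell(\cdot,z).
$$

Here $\mathbb E_g$ averages over a task from group $g$, and terms with a zero denominator are omitted. These are the functions that Bou Ammar *et al.* write with the letter $h$ for one group and the letter $g$ for several.

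Those authors defer their definitions and detailed proofs to an online appendix, which was not available to us. We therefore take the setting from their printed statements and proof sketches, and adopt the usual hypotheses of this literature [Mairal *et al.*, 2010; Ruvolo & Eaton, 2013], with (B) making the sampling of groups explicit.

**(A)** Within each group, the successive pairs $(\alpha,\Gamma)$ are i.i.d. with compact support.

**(B)** Almost surely (a.s.), each ratio $n_g/n$ has a positive limit.

**(C)** Almost surely, at every accumulation point of $(w_n)$, almost every task has a unique code.

Assumption (B) is automatic for one group. It also holds when groups are drawn i.i.d., visited in rotation, or all served in every round. Assumption (C) is used only for stationarity.

Their guarantees treat the loss as a function of one matrix, with enough gradient steps taken to minimize the surrogate. Thus $w_n=\arg\min\hat F_n$ in each of two settings:

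- **One group:** $G=1$, $\pi_1=1$, $n_1=n$, and $w=\Psi$, with $L$ given.
- **Multiple groups:** $w=L$, with the projections given.

Section 7 considers moving both factors together.

## 5 Convergence over Time Windows

This section applies to any choice of trained matrices. The letter $C$ denotes a constant that may change between occurrences. It may depend on the ball under consideration and on the sample path, but never on a round or a task.

### 5.1 Uniform Estimates

Using (A), fix $M>0$ such that $\|\alpha\|_\Gamma^2\le M$ for all tasks.

**Lemma 1.** *Assume (A). Then $0\le\ell\le M$, and all codes lie in $S=\{s:\mu_1\|s\|_1\le M\}$. On any ball, the functions $q_t$ and $\ell(\cdot,z)$ are $C$-Lipschitz, the first two derivatives of $\hat F_n$ are bounded by $C$, and*

$$
\|\nabla\hat F_m-\nabla\hat F_n\|\le C\sum_g\frac{m_g-n_g}{m_g}\qquad(n\le m). \tag{3}
$$

*These constants are deterministic.*

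*Proof.* Comparison with $s=0$ bounds $\ell$ and the codes. For $s\in S$, the functions $l(\cdot,s,z)$ are polynomials of degree at most four with uniformly bounded coefficients. Their derivatives are therefore uniformly bounded on a ball, and their minimum over $S$ is Lipschitz there.

For (3), the average of $\nabla q_t$ over group $g$ changes by $(m_g-n_g)/m_g$ times the difference between its average over the new tasks and its average over the old ones. Both averages are bounded, an empty one being read as zero. □

**Lemma 2.** *Assume (A) and (B). Almost surely, $\sup_K|F_n-F|=O(n^{-1/3})$ for every ball $K$.*

*Proof.* Hoeffding's inequality [1963] states that the mean of $N$ independent variables with values in $[0,M]$ deviates from its expectation by at least $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2/M^2}$.

Fix $K$ and a group. Apply the inequality, with $\varepsilon=N^{-1/3}$, to the mean of $\ell_t(w)$ over the group's first $N$ tasks, at each point $w$ of an $\varepsilon$-net of $K$ of size $O(N^p)$. Since $\sum_N N^pe^{-2N^{1/3}/M^2}<\infty$, the Borel–Cantelli lemma shows that a.s., for all large $N$, the deviation is below $\varepsilon$ on the whole net. By Lipschitz continuity it is below $C\varepsilon$ on $K$.

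Now take $N=n_g$, use (B), and sum over the groups. It suffices to do this for the countably many balls of integer radius about the origin. □

From now on we fix a sample path on which the assumptions in force and Lemma 2 hold. No further probability is needed.

### 5.2 The Window Inequality

Call the sequence $(w_n)$ *steady* if it is bounded and, for all large $n$,

$$
\|w_n-w_{n-1}\|\le C/n\qquad\text{and}\qquad \hat F_n(w_n)\le\hat F_n(w_{n-1}).
$$

We track the surrogate value and its discrepancy,

$$
u_n=\hat F_n(w_n)\ge0,\qquad \delta_n=\hat F_n(w_n)-F_n(w_n)\ge 0 .
$$

For a window $n\le m\le2n$, put $\tau=(m-n)/n$ and $\rho=\min_g(1-n_g/m_g)$. If $(w_n)$ is steady and $n$ is large, then the step bound and (B) give

$$
\|w_i-w_n\|\le C\tau
\quad\text{and}\quad
\sum_g\frac{m_g-i_g}{m_g}\le C\tau
\qquad(n\le i\le m). \tag{4}
$$

**Lemma 3.** *If $(w_n)$ is steady, then for all large $n$ and all $n\le m\le 2n$,*

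$$
\hat F_m(w_n)\le u_n-\rho\,\delta_n+C\big(\tau^2+n^{-1/3}\big). \tag{5}
$$

*The same bound, with a larger $C$, holds for $u_m$.*

*Proof.* The difference $\hat F_m(w_n)-F_m(w_n)$ is a weighted sum of the nonnegative numbers $(q_t-\ell_t)(w_n)$.

The tasks received through round $n$ are those that make up $\delta_n$. Their weights have been multiplied by $n_g/m_g\le1-\rho$, so they contribute at most $(1-\rho)\delta_n$.

For each later task, (2) shows that the Lipschitz function $q_t-\ell_t$ vanishes at some $w_i$ with $n\le i<m$. By (4), its value at $w_n$ is at most $C\tau$, and these tasks have total weight at most $C\tau$. Hence

$$
\hat F_m(w_n)\le F_m(w_n)+(1-\rho)\delta_n+C\tau^2 .
$$

Lemma 2 gives $F_m(w_n)\le F_n(w_n)+Cn^{-1/3}$. Since $F_n(w_n)+\delta_n=u_n$, this proves (5).

If $w_m$ minimizes $\hat F_m$, as it does throughout Section 6, the last claim is immediate. In general, (3) and (4) show that $\hat F_m-\hat F_i$ is $C\tau$-Lipschitz for $n<i\le m$. Step $i$ does not increase $\hat F_i$, so it increases $\hat F_m$ by at most $C\tau/n$. Summing over the $\tau n$ steps gives $u_m\le\hat F_m(w_n)+C\tau^2$. □

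**Lemma 4.** *If $(w_n)$ is steady, then $\hat F_n(w_n)$, $F_n(w_n)$, and $F(w_n)$ converge to the same finite limit.*

*Proof.* We apply Lemma 3 to two kinds of window.

*Shrinking windows.* If $j$ is large and $j^4\le n\le m\le(j+1)^4$, then $\tau\le15/j$, so $u_m\le u_n+Cj^{-4/3}$. Cutting an arbitrary interval at the fourth powers gives, for large $J$,

$$
u_m\le u_n+C\sum_{j\ge J}j^{-4/3}\qquad(m\ge n\ge J^4).
$$

The series converges, so $(u_n)$ is bounded and $\limsup u_n\le\liminf u_n$. Thus $u_n$ converges.

*Proportional windows.* Fix $\varepsilon\in(0,1)$ and take $m=\lfloor(1+\varepsilon)n\rfloor$ in

$$
\rho\,\delta_n\le u_n-u_m+C\big(\tau^2+n^{-1/3}\big).
$$

As $n\to\infty$, we have $u_n-u_m\to0$ and $\tau\to\varepsilon$, while (B) gives $\rho\to\varepsilon/(1+\varepsilon)$. Hence $\limsup\delta_n\le2C\varepsilon$. Since $C$ does not depend on $\varepsilon$, it follows that $\delta_n\to0$.

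Finally, $F_n(w_n)-F(w_n)\to0$ by Lemma 2. □

## 6 Theoretical Guarantees

We now prove the five propositions of Bou Ammar *et al.* [2015], keeping their numbering. Assumption (A) is in force throughout. We begin with one group, where $w_n=\Psi_n$.

**Proposition 1.** $\Psi_n-\Psi_{n-1}=O(1/n)$.

*Proof.* We argue for both settings at once. In each, the $q_t$ are nonnegative and convex in $w$, and $R(w)=R(0)+\mu\|w\|^2$ with $\mu=\mu_2$ or $\mu=\mu_3$. Since $q_t(0)\le2M$, the inequality $\hat F_n(w_n)\le\hat F_n(0)$ gives $\mu\|w_n\|^2\le2GM$. So the iterates lie in a fixed ball.

For $n\ge2$, both $\nabla\hat F_n(w_n)$ and $\nabla\hat F_{n-1}(w_{n-1})$ vanish. Strong convexity and (3) then give

$$
2\mu\|w_n-w_{n-1}\|\le\|\nabla\hat F_n(w_{n-1})\|
=\|\nabla(\hat F_n-\hat F_{n-1})(w_{n-1})\|\le C\sum_g\frac1{n_g}. \tag{6}
$$

For one group the right side is $C/n$. □

**Proposition 2.** *Almost surely:*

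1. *$\hat F_n(\Psi_n)$ converges;*
2. *$\hat F_n(\Psi_n)-F_n(\Psi_n)\to0$;*
3. *$\hat F_n(\Psi_n)-F(\Psi_n)\to0$;*
4. *$F(\Psi_n)$ converges.*

*Proof.* The iterates are bounded minimizers with steps of size $O(1/n)$, so they are steady. Apply Lemma 4. □

**Proposition 3.** *Under (C), the distance from $\Psi_n$ to the set of stationary points of $F$ tends to zero a.s.*

*Proof.* The iterates are bounded, so it suffices to show that every accumulation point $w^\star$ is stationary. For $\|v\|\le1$, (2) and the Hessian bound of Lemma 1 give

$$
F_n(w_n+v)\le\hat F_n(w_n+v)\le u_n+\langle\nabla\hat F_n(w_n),v\rangle+C\|v\|^2 .
$$

Here $\nabla\hat F_n(w_n)=0$. Passing to the limit along a subsequence tending to $w^\star$, and using Lemmas 2 and 4 and the continuity of $F$, we obtain

$$
F(w^\star+v)\le F(w^\star)+C\|v\|^2 .
$$

This forces $\nabla F(w^\star)=0$, provided that $F$ is differentiable at $w^\star$.

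To check differentiability, fix a task $z$ with a unique code $s^\star$ at $w^\star$, and let $s(v)$ be any code at $w^\star+v$. As $v\to0$, every accumulation point of $s(v)$ in the compact set $S$ is a code at $w^\star$, so $s(v)\to s^\star$. Suppressing $z$,

$$
l(w^\star+v,s(v))-l(w^\star,s(v))\le\ell(w^\star+v)-\ell(w^\star)\le l(w^\star+v,s^\star)-l(w^\star,s^\star).
$$

Both outer expressions equal $\langle\nabla_w l(w^\star,s^\star),v\rangle+o(\|v\|)$, so $\ell(\cdot,z)$ is differentiable at $w^\star$. By (C) this holds for almost every $z$. The uniform Lipschitz bound and dominated convergence extend it to $F$. □

We turn to multiple groups, where $w_n=L_n$.

**Proposition 4.** *For every order of arrival,*

$$
L_n-L_{n-1}=O\Big(\sum_{g}\frac1{n_g}\Big).
$$

*Proof.* This is (6) with $w=L$. □

**Proposition 5.** *Under (B), almost surely:*

1. *$\hat F_n(L_n)$ converges;*
2. *$\hat F_n(L_n)-F_n(L_n)\to0$;*
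3. *$\hat F_n(L_n)-F(L_n)\to0$;*
4. *$F_n(L_n)$ and $F(L_n)$ converge.*

*If (C) also holds, the distance from $L_n$ to the set of stationary points of $F$ tends to zero a.s.*

*Proof.* By (B), the bound in Proposition 4 is $O(1/n)$. The iterates are therefore steady, and Lemma 4 applies. The proof of Proposition 3 gives the last claim unchanged. □

The printed version of Proposition 5 repeats its second item as its third. Our third item is the counterpart of Proposition 2(3), and the stationarity claim is an addition.

The number of groups may also grow without bound. Suppose that each round brings a fresh group, whose projection and batch of tasks form a bounded i.i.d. draw, and that the groups seen so far are weighted equally. Let $q_t$ and $\ell_t$ be the averages over the $t$-th batch, and let $R=\mu_3\|L\|_{\mathsf F}^2$. These functions satisfy (2) and the bounds of Lemma 1, the $q_t$ are convex in $L$, and the $\ell_t$ are i.i.d. The proofs above then apply with $G=1$ and with $n$ counting groups.

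## 7 Training Both Factors at Once

Section 5 used no convexity, so it also applies when $w=(L,\Psi^{(1)},\dots,\Psi^{(G)})$. In particular, for any bounded method that descends on the surrogate, the $O(1/n)$ step bounds alone imply that the three losses share a limit. We verify all the conclusions for simultaneous gradient steps, as in Equations 6–7 of Bou Ammar *et al.*, with a decaying learning rate.

**Proposition 6.** *Assume (A) and (B), and let $w_n=w_{n-1}-\frac{\eta}{n}\nabla\hat F_n(w_{n-1})$. For each $w_0$ and every sufficiently small $\eta>0$, almost surely $w_n-w_{n-1}=O(1/n)$, and $\hat F_n(w_n)$, $F_n(w_n)$, and $F(w_n)$ converge to a common limit. Under (C), the distance from $w_n$ to the set of stationary points of $F$ tends to zero a.s.*

*Proof.* The vector $\theta=\Psi^{(g)}Ls$ is homogeneous of degree two in $w$, so

$$
\langle w,\nabla_w l\rangle=4\theta^{\mathsf T}\Gamma(\theta-\alpha)=\|2\theta-\alpha\|_\Gamma^2-\|\alpha\|_\Gamma^2\ge-M .
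$$

Hence there is an $r\ge\|w_0\|$ such that $\langle w,\nabla\hat F_n(w)\rangle\ge2R(w)-GM\ge1$ whenever $\|w\|\ge r$. Let $\Lambda\ge1$ bound every $\|\nabla\hat F_n\|$ on the ball $\|w\|\le r+1$, and take $\eta\le\Lambda^{-2}$.

A step from within this ball has length at most one. If it starts where $\|w\|\ge r$, the change in $\|w\|^2$ is at most $-2\eta/n+\eta^2\Lambda^2/n^2\le0$. So the iterates stay in the ball, and their steps are $O(1/n)$. By the Hessian bound, step $n$ does not increase $\hat F_n$ once $n$ is large. The sequence is therefore steady, and Lemma 4 applies.

Now put $d_n=\nabla\hat F_n(w_n)$. By Lemma 1 and (4), both $\nabla\hat F_m(w_n)$ and every gradient used in the window equal $d_n+O(\tau)$. Also $\sum_{n<i\le m}1/i=\tau+O(\tau^2)$. Thus $w_m-w_n=-\eta\tau d_n+O(\tau^2)$, and Taylor's formula gives

$$
u_m=\hat F_m(w_n)-\eta\tau\|d_n\|^2+O(\tau^2).
$$

Combining this with (5),

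$$
\eta\tau\|d_n\|^2\le u_n-u_m+C\big(\tau^2+n^{-1/3}\big).
$$

The proportional windows of Lemma 4 now give $d_n\to0$. This is all that the proof of Proposition 3 requires of the gradient. □

We do not claim the step bounds for a scheme that alternately minimizes both factors exactly in every round. The strong convexity argument, here and in the original sketch, concerns one factor. That scheme is also degenerate for one group. Its optimality conditions have the form $\mu_3L=\Psi^{\mathsf T}X$ and $\mu_2\Psi=X'L^{\mathsf T}$, where $X$ and $X'$ have rank at most one in the first round. Both factors therefore have rank at most one from then on.

## 8 Conclusion

The stability, convergence, and stationarity guarantees for cross-domain lifelong learning follow from a strong convexity estimate, Hoeffding's inequality, and one window inequality. The reason is that old discrepancies are diluted at first order in the window length, while new ones accumulate only at second order.
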